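\documentclass[english,twoside,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\im}{Im}

\title{On the kissing number and the secrecy gain of a random even unimodular lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We show that the normalized secrecy gain of a random $n$-dimensional even unimodular lattice, weighted as in the mass formula, is asymptotically Gaussian and asymptotically independent of the minimum and the kissing number. In high dimensions, these two invariants therefore select the better of two random lattices no more often than a coin does. We also find how many short vectors have to be counted. The best linear combination of the numbers of vectors of norms up to $\frac{n}{4\pi}-\frac{a\sqrt n}{2\pi}$, where $a>0$, selects the better lattice with limiting probability $\frac12+\frac1\pi\arcsin\sqrt{\erfc a}$. Finally, we show that in every large dimension divisible by $8$, two random lattices have the same minimum and the same kissing number, but different secrecy gains, with probability bounded away from zero.
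\end{abstract}
\maketitle

\section{Introduction}
The secrecy gain of Belfiore and Oggier \cite{BO} is a design criterion for Gaussian wiretap codes. For a unimodular lattice $\Lambda$ of dimension $n$ it is
\[
\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y),\qquad \Xi_\Lambda(y)=\frac{\vartheta_3(iy)^n}{\Theta_\Lambda(iy)},
\]
where $\Theta_\Lambda(z)=\sum_{x\in\Lambda}e^{\pi i\|x\|^2z}$ and $\vartheta_3=\Theta_\Z$. Belfiore and Sol\'e \cite{BS} conjectured that the supremum is attained at $y=1$. Oggier, Sol\'e and Belfiore \cite{OSB} averaged the theta function over the even unimodular lattices, and found that gains of about $\frac12\vartheta_3(i)^n$ can be reached.

Lin and Oggier \cite{LO} proved that in dimensions $16$ to $23$ the unimodular lattices of minimum $2$ are ranked by their kissing numbers, and they left open whether the gain is connected to the kissing number in general. Ernvall-Hyt\"onen \cite{EH} proved a result of this kind in every dimension: among even unimodular lattices of minimum at least $2\lfloor n/24\rfloor$, fewer vectors of that norm mean a larger gain. She also gave an even and an odd lattice in dimension $40$ with equal minima and kissing numbers but unequal gains. Bollauf, Lin and Ytrehus \cite{BLY} later observed, on lattices constructed from codes, that a larger minimum distance and a smaller kissing number generally improve the gain.

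We determine how far this principle extends to typical even unimodular lattices as $n\to\infty$. We prove a central limit theorem for the secrecy gain, whose relative fluctuations have size $2^{-n/4}$, and we show that in the limit the gain is independent of the minimum and the kissing number. We then consider scores which are linear in the numbers of vectors of norm at most $R$. These have a sharp threshold at $R=n/4\pi\approx n/12.57$, with a window of width $\sqrt n$. Below the window no such score is asymptotically better than a coin, and from $n/4\pi$ on the best score is almost always right. For comparison, the typical minimum is about $n/17.08$, and the norms up to $n/12$ determine the whole theta function. We do not assume the Belfiore--Sol\'e conjecture. We make no claim about odd lattices, or about arbitrary nonlinear functions of all the counts.

The closest limit theorems that we know concern Haar-random real lattices. They are the Poisson laws for short vectors, which go back to Rogers (see S\"odergren \cite{So} and Klartag \cite{Kl}), and the central limit theorem of Str\"ombergsson and S\"odergren \cite{SS} for balls of subexponential volume. The even unimodular lattices form a null set for that measure, and the counts which matter here are exponentially large. Moreover, the high moments are distorted by rare lattices with very short vectors. We remove their effect by truncating the theta function, and we bound the remaining cumulants with an inequality for the determinants of Lagrangian lattices.

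\section{Preliminaries}
Throughout, $n=2k$ is divisible by $8$ and tends to infinity. A \emph{random lattice} $\Lambda$ is an even unimodular lattice of dimension $n$, whose class is chosen with probability proportional to $1/|\mathrm{Aut}\,\Lambda|$. The norm of $x$ is $\|x\|^2$. We write $\mu$ for the minimum norm, $K$ for the kissing number, and $\Theta(z)=\sum_rN_re^{\pi irz}$ for the theta function, where $r$ is always even. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$. The standard normal distribution function is $\Phi$, and $\erfc a=2\Phi(-a\sqrt2)$.

Let $\Gamma=PSL_2(\Z)$ and $(\varphi|\gamma)(z)=(cz+d)^{-k}\varphi(\gamma z)$. A \emph{cusp} is a primitive vector $\ell=\pm(c,d)\in\Z^2$, or the line which it spans. Cusps are the bottom rows of the cosets in $\Gamma_\infty\backslash\Gamma$, and $\infty=\pm(0,1)$. The height of $z=x+iy$ at $\ell$ is $h_\ell(z)=y/|cz+d|^2$. If $\ell\ne\infty$, then $h_\ell(z)\le1/y$.

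By Siegel's theorem, $\E\Theta$ is the Eisenstein series $E_k$. Hence $\E N_r=m_r(1+O(2^{-k}))$ for $r>0$, where
\begin{equation}\label{lip}
m_r=\frac{2\pi^kr^{k-1}}{(k-1)!},\qquad \sum_{t\in\Z}(z+t)^{-k}=\sum_{r>0}m_re^{\pi irz}.
\end{equation}
Let $\mathcal R$ be the set of even $r\le k/2\pi$ with $m_r\ge1/n$. On this set,
\[
m_r\asymp k^{-1/2}\rho_r^k,\qquad \rho_r=e\pi r/k\ge1-O(n^{-1}\log n).
\]
The ratio $m_{r+2}/m_r$ is at least $2$ for $0<r\le k/2\pi$, and it is bounded on $\mathcal R$.

We also need the higher moments. Let $V=V_1\oplus\dots\oplus V_g$, where $V_j=\mathbb Q^2$ has coordinates $(c_j,d_j)$, and let $\omega=\sum(c_jd_j'-d_jc_j')$. A \emph{Lagrangian lattice} $L$ is the intersection of $\Z^{2g}$ with a $g$-dimensional subspace on which $\omega$ vanishes. We use the same letter for that subspace. Points $z_j=x_j+iy_j$ of the upper half-plane define the norm $\sum|c_jz_j+d_j|^2/y_j$ on $V$. The determinant of a lattice always means its Gram determinant, so each summand $\Z^2$ has determinant $1$. Put
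\[
D_L(z)=\det L,\qquad F_L(z)=\det(c_{lj}z_j+d_{lj})_{l,j},
\]
where $l$ indexes a basis of $L$. Since $\omega$ vanishes on $L$, we have $|F_L|^2=D_L\prod y_j$, that is,
\begin{equation}\label{norm}
|F_L(z)|^{-k}\prod_j(2y_j)^{k/2}=\left(2^g/D_L(z)\right)^{k/2}.
\end{equation}

Siegel's theorem in degree $g$, restricted to diagonal matrices, states that $\E\prod\Theta(z_j)=\sum_LF_L(z)^{-k}$ for $k>g+1$. The series converges absolutely and locally uniformly for every exponent greater than $g+1$; see \cite{Fr} for both facts. By periodicity,
\begin{equation}\label{conv}
\sum_LD_L(z)^{-(g+2)/2}=O(1)
\end{equation}
when the $y_j$ lie in a compact subset of $(0,\infty)$.

Write $V_I=\bigoplus_{j\in I}V_j$. We call $L$ \emph{decomposable} if $L=(L\cap V_I)\oplus(L\cap V_{I^c})$ for a nonempty proper subset $I$. This holds as soon as $\dim L\cap V_I\ge|I|$, because $L\subset(L\cap V_I)^\perp$. Here and below $\perp$ refers to $\omega$. Every $L$ is uniquely a sum of indecomposable lattices, and $F_L^{-k}$ factors accordingly. The joint cumulant is therefore
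\begin{equation}\label{cum}
\kappa(\Theta(z_1),\dots,\Theta(z_g))=\sum_{L\text{ indecomposable}}F_L(z)^{-k}.
\end{equation}
Such sums over Lagrangian lattices are familiar from the averages of Maloney and Witten \cite{MW}.

\section{Predicting the secrecy gain from the number of short vectors}
Define the normalized inverse gain $G=G(\Lambda)$ by
\[
\frac1{\chi_\Lambda}=\frac{2}{\vartheta_3(i)^n}\left(1+\frac{(-1)^{n/8}+G}{2^{n/4}}\right).
\]

\begin{theorem}\label{indep}
For a random even unimodular lattice and every real $x$,
\[
\sup_{\mathcal E\subset\Z^2}\big|\Prob(G\le x,\ (\mu,K)\in\mathcal E)-\Phi(x)\,\Prob((\mu,K)\in\mathcal E)\big|\longrightarrow0 .
\]
\end{theorem}

Thus the conditional distribution function of $G$, given $(\mu,K)$, tends to $\Phi$ in probability. This gives the following.

\begin{corollary}
Any rule which sees only the minima and the kissing numbers of two independent random lattices selects the one with the larger secrecy gain with probability $\frac12+o(1)$.
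\end{corollary}

A \emph{score of range $R$} is a sum $\sum_{r\le R}w_rN_r$, with arbitrary real weights which may depend on $n$. Given two independent random lattices, select the one with the smaller score, and break a tie with a fair coin. Let $p_n(R)$ be the supremum, over the weights, of the probability that the selected lattice has the larger secrecy gain. Rapidly decreasing weights give the lexicographic order, so that order is included.

\begin{theorem}\label{threshold}
Let $R=\frac n{4\pi}-\frac{a\sqrt n}{2\pi}$ with $a>0$ fixed. Then
\[
p_n(R)\longrightarrow\frac12+\frac1\pi\arcsin\sqrt{\erfc a},
\]
and the weights $w_r=e^{-\pi r}$ attain this limit. Consequently, $p_n(R)\to\frac12$ if $(\frac n{4\pi}-R)/\sqrt n\to\infty$, and $p_n(R)\to1$ if $R\ge\frac n{4\pi}$.
\end{theorem}

Both theorems rest on two propositions about the variables
\[
X_r=\frac{N_r-\E N_r}{\sqrt{2m_r}},\qquad Z=2^{k/2-1}\big(\Theta(i)-E_k(i)\big).
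\]

\begin{proposition}\label{second}
Let $R$ be as in Theorem \ref{threshold}, with $a>0$ fixed. For $r,r'\in\mathcal R$ not exceeding $R$, we have, with uniformly negligible errors,
\[
\Var Z=1,\quad \Cov(X_r,X_{r'})=\delta_{rr'},\quad \Cov(X_r,Z)=b_r,
\]
where $b_r=2^{k/2}\sqrt{2m_r}\,e^{-\pi r}$.
\end{proposition}

\begin{proposition}\label{higher}
There are centred real variables $Z^*$ and $X_r^*$, $r\in\mathcal R$, such that $Z^*-Z$ and $X_r^*-X_r$ are uniformly negligible in $L^2$, and the following holds for each fixed $g\ge3$. Up to a uniformly negligible error, the joint cumulant of any $g$ of them is $(2/m_r)^{g/2-1}$ if all are the same $X_r^*$, and is zero otherwise.
\end{proposition}

Proposition \ref{higher} is proved in Sections \ref{lagr} and \ref{trunc}.

\begin{proof}[Proof of Proposition \ref{second}]
Let $g=2$ and let $L$ be indecomposable. Its two projections to $\Z^2$ are injective, and their images have the same index $\nu$ because $\omega$ vanishes on $L$. Minkowski's determinant inequality gives $D_L\ge4\nu^2$. By \eqref{norm}--\eqref{cum},
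\begin{equation}\label{var}
(2y)^k\,\E|\Theta(z)-E_k(z)|^2=O(1)
\end{equation}
for $y$ in a compact set. The lattices with $\nu=1$ are graphs of integer matrices of determinant $-1$. Separating them, we obtain a simple form of Garrett's pullback formula \cite{Ga}:
\begin{align*}
\kappa(\Theta(z),\Theta(w))={}&2\sum_{\gamma\in\Gamma}(cw+d)^{-k}(z+\gamma w)^{-k}\\
&+O\big(2^{-k}(4\im z\im w)^{-k/2}\big).
\end{align*}
At $z=w=i$, the two elements fixing $i$ contribute $4\cdot2^{-k}$. All other terms have $D_L>4$, so by \eqref{conv} their sum is exponentially smaller. This gives $\Var Z$.

By \eqref{lip}, the main term is $2\sum_rm_re^{\pi irz}P_r(w)$, where $P_r=\sum_{\Gamma_\infty\backslash\Gamma}e^{\pi irw}|\gamma$ is a Poincar\'e series. We extract the $r$th coefficient at the height $y_r=k/2\pi r$. The error term is then negligible, because
\begin{equation}\label{saddle}
e^{\pi ry_r}(2y_r)^{-k/2}=\rho_r^{k/2}\asymp k^{1/4}\sqrt{m_r}.
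\end{equation}
The Fourier expansion of $P_r$ \cite[Ch.~3]{Iw}, with the trivial bound for Kloosterman sums, shows that up to a negligible error
\[
|\Cov(X_r,X_{r'})-\delta_{rr'}|\le2\pi\sum_{c\ge1}\big|J_{k-1}(2\pi\sqrt{rr'}/c)\big|.
\]
For $0<x\le1$, Kapteyn's inequality \cite[\S8.7]{Wa} bounds $|J_l(lx)|$ both by $\exp(-l(1-x^2)^{3/2}/3)$ and by $(ex/2)^l$. As $2\pi R=k-a\sqrt{2k}$, the first bound makes the term $c=1$ negligible, and the second handles the rest.

Finally, two terms of $P_r(i)$ equal $e^{-\pi r}$. A term with $q=c^2+d^2\ge2$ has modulus at most $e^{-\pi r}(e^{1-1/q}/q)^{k/2}$, since $\pi r\le k/2$. Hence $P_r(i)=2e^{-\pi r}$ with a negligible relative error. Since $b_r=O(1)$, this gives the last covariance.
\end{proof}

Next we pass from the value at $y=1$ to the secrecy gain.

\begin{lemma}\label{peak}
With probability tending to $1$, we have $\chi_\Lambda=\Xi_\Lambda(1)$. Hence $G-Z\to0$ in probability.
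\end{lemma}
\begin{proof}
The function $A(t)=e^{kt/2}\Theta(ie^t)$ is even. Write it as $2\cosh(kt/2)+\psi(t)$. On a small fixed complex disc $|t|\le2t_0$, the mean of $\psi$ consists of the terms of the Eisenstein series with $c^2+d^2\ge2$, so it is exponentially small. By \eqref{var}, so is its variance. Cauchy's formula and Markov's inequality show that, with probability tending to $1$, we have $A(0)\le3$ and $|\psi''|\le1$ on $[-t_0,t_0]$. Then, on that interval,
\[
\frac{A(t)}{A(0)}\ge1+\frac{2\cosh(kt/2)-2-t^2/2}3\ge\cosh^2(kt/4).
\]
Now $\Xi_\Lambda(e^t)=e^{nu(t)}/A(t)$, where $u(t)=t/4+\log\vartheta_3(ie^t)$ is smooth and even. We have $u(t)-u(0)=O(t^2)$ and $\log\cosh(kt/4)\gg\min(k^2t^2,k|t|)$. So $\Xi_\Lambda(e^t)\le\Xi_\Lambda(1)$ for $|t|\le t_0$, if $t_0$ is small and $n$ is large. For $|t|\ge t_0$ and large $n$,
\[
\Xi_\Lambda(e^t)\le\vartheta_3(ie^{t_0})^n<\vartheta_3(i)^n/3\le\Xi_\Lambda(1).
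\]
The last claim follows from $E_k(i)=2+(-1)^{k/4}2^{1-k/2}+O(5^{-k/2})$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{indep} and \ref{threshold}]
Fix $a>0$ and the corresponding $R$. Write $Z=Z_1+Z_2$, where $Z_1=\sum_{r\in\mathcal R,\,r\le R}b_rX_r$. The number $b_r^2/4$ is the value at $r$ of the gamma density with shape $k$ and rate $2\pi$. This density is unimodal with maximum $O(k^{-1/2})$, and $r$ runs in steps of $2$. Hence
\[
\Var Z_1\to\beta:=\erfc a,\qquad \Var Z_2\to1-\beta,
\]
and $\Cov(Z_2,X_r)$ is negligible for $r\in\mathcal R$, $r\le R$. Furthermore,
\[
b_r^2\asymp k^{-1/2}\big(2\rho_re^{-2\rho_r/e}\big)^k,\qquad 2e^{-2/e}<1.
\]
So $b_r$ is exponentially small when $\rho_r$ is close to $1$, while $1/m_r$ is exponentially small on the rest of $\mathcal R$.

Fix a large $B$. The set $\mathcal M=\{r:1/B\le m_r\le B\}$ has bounded size. Let $Y=\sum\alpha_rX_r$ be any sum over the $r\le R$ with $m_r>B$, such that $\sum\alpha_r^2=1$. Consider the vector
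\[
\big((N_r)_{r\in\mathcal M},\,Y,\,Z_1,\,Z_2\big).
\]
Its starred version has bounded cumulants of each order. Pass to a subsequence on which $|\mathcal M|$ is constant and all these cumulants converge. By the two propositions and the estimate for $b_r$, the limits are as follows.
\begin{itemize}
\item Each $N_r/2$ has the cumulants of a Poisson variable with mean $\lim m_r/2$.
\item $Z_1$ and $Z_2$ have Gaussian cumulants.
\item $Y$ has variance $1$, and its cumulant of order $g\ge3$ has modulus at most $(2/B)^{g/2-1}$.
\item All mixed cumulants vanish, except possibly $\Cov(Y,Z_1)$.
\end{itemize}
The limiting cumulant generating function is entire, so the vector converges in law. In the limit, the counts, the pair $(Y,Z_1)$ and the variable $Z_2$ are independent. As $B\to\infty$, the limit law of $Y$ tends to the normal law, uniformly in our choices. Its largest atom is thus at most some $\epsilon_B$, where $\epsilon_B\to0$.

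By Markov's inequality, all $N_r$ with $r>0$ and $m_r<1/B$ vanish with probability $1-O(1/B)$. The largest $r\in\mathcal M$ has $m_r\gg B$, so by Chebyshev's inequality this $N_r$ is nonzero with probability $1-O(1/B)$. When both events occur, the counts in $\mathcal M$ determine $(\mu,K)$. These counts are integers, and in the limit they are independent of the standard normal variable $Z_1+Z_2$. Every sequence of dimensions has a subsequence as above. Letting $B\to\infty$ and using Lemma \ref{peak}, we obtain Theorem \ref{indep}.

Now take any sequence of scores of range $R$, and use primes for the second lattice. Choose $Y$ proportional to the centred part of the score with $m_r>B$. Outside an event of probability $O(1/B)$, the selection compares $Y-Y'$ with a threshold which depends only on the counts of the two lattices in $\mathcal M$. (If that part of the score is zero, the selection depends only on these counts and the coin, and the same argument applies.) On a further subsequence, the threshold converges in $[-\infty,\infty]$ for each value of the counts.

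Up to $\epsilon_B+O(1/B)$, the limiting probability of success is therefore at most that of some guess of the sign of $(Z_1-Z_1')+(Z_2-Z_2')$ in the limit model. The guess and $Z_1-Z_1'$ are jointly independent of the centred Gaussian $Z_2-Z_2'$. The best such guess is the sign of $Z_1-Z_1'$. Two centred jointly Gaussian variables with correlation $\sqrt\beta$ have the same sign with probability $\frac12+\frac1\pi\arcsin\sqrt\beta$. Letting $B\to\infty$ proves the upper bound.

For $w_r=e^{-\pi r}$, the score equals $2^{-k/2}Z_1$ plus a constant with probability tending to $1$, so the bound is attained. The last two claims of Theorem \ref{threshold} follow because $p_n$ is nondecreasing and a coin succeeds with probability $\frac12-o(1)$.
\end{proof}

\section{Bounding the determinant of a Lagrangian lattice}\label{lagr}
For $\varepsilon\in\{\pm1\}^g$, taken up to sign, and $t\in\Z$, let
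\[
L_{\varepsilon,t}=\{(c,d)\in\Z^{2g}:\ c=\lambda\varepsilon,\ \varepsilon\cdot d=\lambda t\text{ for some }\lambda\in\Z\}.
\]
This lattice is indecomposable and has $F_L=\pm(z_1+\dots+z_g+t)$. The lattice $L_{\varepsilon,0}$ contributes $g^{-k}$ to the $g$th cumulant of $\Theta(i)$. For $g\ge5$ this is exponentially larger than the $g$th power of the standard deviation. The next proposition will let us attribute all such terms to cusps. Put
\[
f(h,p)=p\log\frac hp-\frac12\log2h .
\]
Note that $f(h,\frac12)=0$, and that $f$ decreases in $h$ when $p<\frac12$.

\begin{proposition}\label{height}
Let $g\ge3$ and let $L$ be indecomposable. There are fractions $p_j\in(0,\frac12]$ with denominators at most $g$, and cusps $\ell_j$ for $j\in A=\{j:p_j<\frac12\}$, such that for all $z$
\begin{equation}\label{main}
\frac12\log\frac{D_L(z)}{2^g}\ge\sum_{j\in A}f(h_{\ell_j}(z_j),p_j).
\end{equation}
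If $\ell_j=\infty$ for all $j\in A$ and equality holds at some $z$, then every $p_j$ is $1/g$, and $L$ is one of the lattices $L_{\varepsilon,t}$.
\end{proposition}

We use the discrete Brascamp--Lieb inequality with the sharp constant, due to Christ, Demmel, Knight, Scanlon and Yelick \cite[Theorem 1.3]{CD}. Let $\pi_j:P\to W_j$ be homomorphisms of free abelian groups of finite rank. Let $s_j\in(0,1]$ satisfy $\rk P'\le\sum s_j\rk\pi_jP'$ for all subgroups $P'\subset P$. Then, for nonnegative functions $\phi_j$,
\[
\sum_{x\in P}\prod_j\phi_j(\pi_jx)\le\prod_j\|\phi_j\|_{1/s_j}.
\]

\begin{lemma}\label{BL}
Let $P$ have rank $d\ge1$. Let $W_j$ be lattices of ranks $d_j\ge1$ with positive definite forms $Q_j$, and let $\pi_j:P\to W_j$ have images of finite index. Suppose that $p=d/\sum d_j\le\frac12$, and that $\rk P'<p\sum\rk\pi_jP'$ whenever $0<\rk P'<d$. Then
\[
\det\Big(\sum Q_j\circ\pi_j\Big)\ge p^{-d}\prod(\det W_j)^p,
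\]
with equality only if every $\pi_j$ is an isomorphism of groups.
\end{lemma}
\begin{proof}
The rank conditions hold for all $s$ near $(p,\dots,p)$ on the hyperplane $\sum s_jd_j=d$. Take $\phi_j=e^{-\tau s_jQ_j}$ and let $\tau\to0$. The sums are asymptotic to Gaussian integrals, and we get
\[
\log\det\Big(\sum s_jQ_j\circ\pi_j\Big)-\sum s_j\log\det W_j\ge0.
\]
At $s_j=p$ this is the inequality claimed. The left side is concave in $s$, so if it vanishes there, it vanishes nearby on the hyperplane. Since $\log\det$ is strictly concave, the forms $d_j^{-1}Q_j\circ\pi_j$ are then all equal. Their sum is positive definite, so each $\pi_j$ is injective. It is also surjective, since otherwise replacing $W_j$ by $\pi_jP$ would improve the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{height}]
Call a subspace $M\subset V$ \emph{split} if it is a direct sum of subspaces of the $V_j$, and put $\delta(M)=\dim L\cap M-\frac12\dim M$. Then
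\[
\delta(M+M')+\delta(M\cap M')\ge\delta(M)+\delta(M'),\qquad\delta(M^\perp)=\delta(M),
\]
the second relation because $L^\perp=L$. So the split subspaces which maximize $\delta$ have a smallest member $M_0$, and their largest member is $M_0^\perp$. Since $M_0\subset M_0^\perp$, we have $M_0=\bigoplus_{j\in A}\ell_j$ for some set $A$ and some cusps $\ell_j$. Write $h_j=h_{\ell_j}(z_j)$.

We build a chain $M_0\subset M_1\subset\dots\subset V$ in the manner of Harder and Narasimhan. Let $M_\nu\supsetneq M_{\nu-1}$ be a split subspace which maximizes the slope
\[
\frac{\dim L\cap M_\nu-\dim L\cap M_{\nu-1}}{\dim M_\nu-\dim M_{\nu-1}},
\]
and which is minimal with this property. The slopes do not increase. They equal $\frac12$ until the chain reaches $M_0^\perp$, and they are smaller afterwards. They are also positive. Otherwise $L\subset M_{\nu-1}\ne V$, so $L\supset M_{\nu-1}^\perp$ would contain a nonzero vector of some $V_j$ and be decomposable. For $j\in A$, the $j$th component grows at exactly one step, which comes after $M_0^\perp$. Let $p_j$ be the slope of that step. For $j\notin A$, put $p_j=\frac12$.

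The integer points of $M_\nu$ project onto an orthogonal sum $\bigoplus_jW_{\nu,j}$ in $M_\nu/M_{\nu-1}$, which carries the quotient norm. Let $P_\nu$ be the image of $L\cap M_\nu$, and let $p$ be the slope. The projections of $P_\nu$ to the nonzero $W_{\nu,j}$ satisfy the hypotheses of Lemma \ref{BL}. Indeed, suppose that $P'\ne0$ has $\rk P'\ge p\sum\rk\pi_jP'$. Then the $\pi_jP'$ span, over $M_{\nu-1}$, a split subspace of slope at least $p$. By minimality it is $M_\nu$. Hence each $\pi_jP'$ has finite index, and $\rk P'=\rk P_\nu$.

Since orthogonal projection does not increase norms,
\begin{equation}\label{step}
\det(L\cap M_\nu)\ge\det(L\cap M_{\nu-1})\det P_\nu .
\end{equation}
The steps of slope $\frac12$ have total rank $g-|A|$, and $\prod_\nu\det W_{\nu,j}=1$ for $j\notin A$. By Lemma \ref{BL}, these steps contribute at least $2^{g-|A|}$. For $j\in A$, the quotient of $\Z^2$ by $\ell_j$ has determinant $h_j$. So the later steps contribute at least $\Pi=\prod_{j\in A}(h_j/p_j)^{p_j}$.

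It remains to bound the determinant of $U=L\cap M_0$. This is a primitive sublattice of $\Z^{2g}\cap M_0$, which has an orthogonal basis with norms $1/h_j$. The form $\omega$ identifies the dual of $\Z^{2g}\cap M_0$ isometrically with the image of $\Z^{2g}$ in $V/M_0^\perp$. The annihilator $U^\circ$ of $U$ is the saturation of the image of $L$, and $\det U=\det U^\circ/\prod h_j$. The later steps of the chain filter $U^\circ$, with quotients that span the same spaces as the $P_\nu$. Hence $\det U^\circ\ge\Pi$ as well. Altogether,
\[
D_L\ge2^{g-|A|}\,\Pi^2\prod_{j\in A}h_j^{-1},
\]
which is \eqref{main}.

Suppose that equality holds, and extend scalars to $\R$. Let $H_\nu$ be the Euclidean orthogonal complement of $M_{\nu-1}$ in $M_\nu$. Equality in \eqref{step} for every $\nu$ gives
\[
L_\R=(L_\R\cap M_0)\oplus\bigoplus_\nu(L_\R\cap H_\nu).
\]
Let $I=\{j:W_{1,j}\ne0\}$. By Lemma \ref{BL}, $P_1$ maps isomorphically onto each $W_{1,j}$ with $j\in I$, so the first slope is $1/|I|$.

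If $\rk P_1=2$, then $I$ is disjoint from $A$ and the slope is $\frac12$. So $|I|=2\le\dim L\cap V_I$, which is impossible for $g\ge3$. Hence $L_\R\cap H_1$ is a line. Its Euclidean complement in $H_1$ has dimension $|I|-1$ and is orthogonal to $L_\R$. Let $\iota$ be the quarter turn in each Euclidean plane $V_j\otimes\R$, oriented so that $\omega(u,v)=\langle\iota u,v\rangle$. Then $\iota$ maps that complement into $L_\R^\perp=L_\R$. As $\iota H_1\cap H_1=0$, we get $\dim L\cap V_I\ge|I|$.

Therefore $|I|=g$, and the first slope is $1/g<\frac12$. It follows that $M_0=M_0^\perp$ and $M_1=V$, and that $P_1$ is generated by a vector $\varepsilon\in\{\pm1\}^g$. When all the cusps are $\infty$, this says that $L=L_{\varepsilon,t}$ for some $t$.
\end{proof}

\section{Removing the effect of very short vectors}\label{trunc}
We now prove Proposition \ref{higher}. Implied constants may depend on $g$. Put
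\[
\xi(h)=\frac he-\frac12\log2h,\qquad \eta(p)=(1-p)\log(1-p)-p\log p .
\]
The function $\xi$ is strictly convex, with minimum $0$ at $h=e/2$. The function $\eta$ is strictly concave on $[0,\frac12]$ and vanishes at both ends, so it is positive in between. Direct substitution gives
\begin{equation}\label{ident}
f(ep,p)=\xi(ep),\qquad f\Big(\frac1{e(1-p)},p\Big)=\xi(e(1-p))+\eta(p).
\end{equation}

\subsection*{The truncation}
Choose an odd integer $r_0$ with $|r_0-k/\pi e|\le1$, and let $\Theta_<(z)=\sum_{0\le r<r_0}N_re^{\pi irz}$. For $1\le y\le e/2$ define
\[
\Theta^*(z)=\Theta(z)-\sum_{\gamma\in\Gamma_\infty\backslash\Gamma,\ \im\gamma z>1/2}(\Theta_<|\gamma)(z).
\]
This is modelled on the usual truncation of Eisenstein series, with $\Theta_<$ in place of the constant term. The sum has at most three terms, and in each of them $\im\gamma z\le y$.

Call $r\in\mathcal R$ \emph{small} if $r\le r_0+n^{2/3}$, and \emph{large} otherwise. For small $r$, let $X_r^*=X_r$. For large $r$, let $X_r^*$ be the centred version of
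\[
\frac1{\sqrt{2m_r}}\int_0^1\Theta^*(x+iy_r)e^{-\pi ir(x+iy_r)}\,dx,\qquad y_r=\frac k{2\pi r}.
\]
Let $Z^*$ be the centred version of $2^{k/2-1}\Theta^*(i)$. These variables are real, because $\Theta^*(-\bar z)=\overline{\Theta^*(z)}$. By \eqref{saddle}, each truncated variable is an average of centred values of $(2y)^{k/2}\Theta^*(z)$, with coefficients of size $n^{O(1)}$. The heights that occur satisfy
\begin{equation}\label{far}
y\ge1,\qquad e/2-y\gg n^{-1/3},\qquad\text{and hence}\quad k\xi(y)\gg n^{1/3}.
\end{equation}
It suffices to estimate these values, uniformly in $z$.

Let $S(u)=\big(\frac{\sin(\pi u/2)}{\pi u/2}\big)^2$. For $\varphi$ holomorphic in the upper half-plane and bounded on closed horizontal strips, put
\[
I_v\varphi(w)=-\frac1{2\pi i}\int_{\im\zeta=v}\frac{e^{-\pi ir_0(\zeta-w)}S(\zeta-w)}{\zeta-w}\,\varphi(\zeta)\,d\zeta .
\]
Write $h=\im w$. The integral changes only when $v$ crosses $h$, and
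\begin{equation}\label{res}
\varphi(w)-I_v\varphi(w)=-I_{v'}\varphi(w)\qquad(v'<h<v).
\end{equation}
Moving the line up for the terms with $r>r_0$, and down for those with $r<r_0$, shows that $I_v\Theta(w)=\Theta_<(w)$ when $v>h$. If $v$ and $h$ lie in a fixed compact subset of $(0,\infty)$ and $|v-h|\ge1/k$, then
\begin{equation}\label{cost}
(2h)^{k/2}|I_v\varphi(w)|\ll ke^{-k(\xi(h)-\xi(v))}\int_{\im\zeta=v}\frac{(2v)^{k/2}|\varphi(\zeta)|}{1+|\zeta-w|^2}\,|d\zeta|.
\end{equation}
Take $v=e/2$ and $\varphi=\Theta-E_k$. By \eqref{var} and \eqref{far}, the differences $X_r^*-X_r$ and $Z^*-Z$ are negligible in $L^2$.

\subsection*{The contribution of one lattice}
Fix coset representatives $\gamma$. Then $\Theta^*(z)$ is the value at $\varphi=\Theta$ of the functional
\begin{equation}\label{T1}
\varphi\longmapsto\varphi(z)-\sum_{\im\gamma z>1/2}\big(I_v(\varphi|\gamma^{-1})\big|\gamma\big)(z),
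\end{equation}
where any $v>\im\gamma z$ may be used in each term. Similarly, for any $v>0$, $N_r$ is the value at $\Theta$ of
\begin{equation}\label{T2}
\varphi\longmapsto\frac12\int_{\im\zeta=v}e^{-\pi ir\zeta}S(\zeta)\varphi(\zeta)\,d\zeta .
\end{equation}
To compute a joint cumulant, we apply one of these functionals in each variable of \eqref{cum}. For a truncated variable we use \eqref{T1}, multiplied by $(2y)^{k/2}$. For a small $r$ we use \eqref{T2}, divided by $\sqrt{2m_r}$.

By \eqref{conv} we may work term by term, and we may then choose the lines of integration separately for each $L$. Applying $\gamma^{-1}$ in one variable replaces $L$ by another Lagrangian lattice, for which \eqref{main} holds with the transported cusp. By \eqref{norm}, \eqref{main} and \eqref{cost}, the contribution of $L$ is a sum of $O(1)$ terms, each bounded by
\begin{equation}\label{saving}
n^{O(1)}\exp\big(-k(\sigma_1+\dots+\sigma_g)\big).
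\end{equation}
We now compute the saving $\sigma=\sigma_j$ in one variable, writing $p=p_j$ and $\ell=\ell_j$.

\emph{A truncated variable with $p=\frac12$.} The term $\varphi(z)$ has $\sigma=0$. The other terms, with $v=e/2$, have $\sigma\ge0$.

\emph{A truncated variable with $p<\frac12$.} There are three kinds of terms. In the first two, $h=\im\gamma z\le y$.
\begin{enumerate}
\item If the bottom row of $\gamma$ is not $\ell$, take $v=e(1-p)$. The transported cusp is not $\infty$, so the height of $\zeta$ at it is at most $1/v$. By \eqref{ident}, we may take $\sigma=\xi(h)+\eta(p)$.
\item If the bottom row of $\gamma$ is $\ell$, combine this term with $\varphi(z)$ by \eqref{res}, using $v'=\min(ep,h-1/k)$. The transported cusp is $\infty$, so $\sigma=\xi(h)-\xi(v')+f(v',p)$. If $v'=ep$, this is $\xi(h)$. Otherwise $p>h/e-1/k$ and $\sigma=f(h,p)+O(1/k)$. As a function of $p$, $f(h,p)$ is concave, equals $\xi(h)$ at $h/e$, and vanishes at $\frac12$. In both cases $\sigma\ge(1-2p)\xi(h)-O(1/k)$.
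\item If no $\gamma$ in the sum has bottom row $\ell$, the term $\varphi(z)$ remains. Then $h_\ell(z)\le\frac12$, and we may take $\sigma=f(\frac12,p)=p\log\frac1{2p}>0$.
\end{enumerate}
There are finitely many possible $p$, so \eqref{far} gives $k\sigma\gg n^{1/3}$ in all three cases.

\emph{A small $r$.} Here $\rho=\rho_r=1+o(1)$, and
\[
e^{\pi rv}(2v)^{-k/2}m_r^{-1/2}=n^{O(1)}e^{k\xi(\rho v)}.
\]
If $p=\frac12$ or $\ell=\infty$, take $v=ep/\rho$. Then
\[
\sigma=f(v,p)-\xi(ep)=(\tfrac12-p)\log\rho\ge-O(n^{-1}\log n).
\]
Otherwise take $v=e(1-p)$, which gives $\sigma=\eta(p)-o(1)$.

\subsection*{The sum over all lattices}
No variable loses more than a power of $n$. So \eqref{saving} is negligible unless every $j\in A$ belongs to a small $r$ and has $\ell_j=\infty$. In that remaining case, Proposition \ref{height} leaves two possibilities. Either all the variables belong to small norms and $L=L_{\varepsilon,t}$, or
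\[
\frac12\log\frac{D_L(z)}{2^g}>\sum_{j\in A}f(y_j,p_j)\qquad\text{for all }z.
\]
The latter property is preserved by integer translations, and by the action of $\Gamma$ in the variables outside $A$. When the $y_j$ lie in a compact set, it holds with a positive gap which is independent of $L$. Indeed, we may translate $z$ into a compact set, and by the convergence of \eqref{conv}, only finitely many $D_L$ fall below any given bound there. The gap makes these contributions exponentially small.

To sum the bounds, group the lattices according to the $p_j$ and the cases above. There are $O(1)$ groups. Within a group the lines of integration are the same, and their heights lie in $[1/g,e]$. At each point of integration, \eqref{conv} gives
\[
\sum_L(2^g/D_L)^{k/2}\ll\max_L\,(2^g/D_L)^{(k-g-2)/2},
\]
where $L$ runs over the transported lattices of the group. The values of $f$ used above are bounded, so summing costs only a constant factor.

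The cumulant is therefore negligible, apart from the terms $L_{\varepsilon,t}$ when all the variables belong to small norms. By \eqref{lip}, these terms add up to
\[
2^{g-1}\sum_rm_re^{\pi ir(z_1+\dots+z_g)}.
\]
They contribute $2^{g-1}m_r/(2m_r)^{g/2}=(2/m_r)^{g/2-1}$ if all the norms equal $r$, and zero otherwise. For large $r$, the number $(2/m_r)^{g/2-1}$ is itself negligible. This proves Proposition \ref{higher}.\qed

\section{Same kissing numbers, independent secrecy gains}
The two lattices of dimension $40$ in \cite{EH} have different parities. In high dimensions, examples of the same kind occur with positive probability among the even lattices alone.

\begin{corollary}
There is a constant $c>0$ such that, for all large $n$ divisible by $8$, two independent random even unimodular lattices $\Lambda$ and $\Lambda'$ have the same minimum and the same kissing number with probability at least $c$. Conditionally on this event, $(G(\Lambda),G(\Lambda'))$ converges in law to a pair of independent standard normal variables. In particular, the secrecy gains differ with conditional probability tending to $1$.
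\end{corollary}
\begin{proof}
Fix a large $B$ in the proof of Theorem \ref{indep}. The set $\mathcal M$ has bounded size, and the counts $N_r$ with $r\in\mathcal M$ have bounded means. So, with probability at least $\frac12$, the pair $(\mu,K)$ lies in a set of at most $C$ values, where $C$ does not depend on $n$. By the Cauchy--Schwarz inequality, two independent copies agree with probability at least $1/(4C)$. Since this is bounded away from zero, the conditional statement follows from Theorem \ref{indep}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BO} J.-C. Belfiore and F. Oggier, \emph{Secrecy gain: a wiretap lattice code design}, arXiv:1004.4075.
\bibitem{BS} J.-C. Belfiore and P. Sol\'e, \emph{Unimodular lattices for the Gaussian wiretap channel}, arXiv:1007.0449.
\bibitem{BLY} M. F. Bollauf, H.-Y. Lin and \O. Ytrehus, \emph{The secrecy gain of formally unimodular lattices on the Gaussian wiretap channel}, arXiv:2111.01439.
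\bibitem{CD} M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick, \emph{On H\"older--Brascamp--Lieb inequalities for torsion-free discrete Abelian groups}, arXiv:1510.04190.
\bibitem{EH} A.-M. Ernvall-Hyt\"onen, \emph{A short note on the kissing number of the lattice in Gaussian wiretap coding}, arXiv:1209.3573.
\bibitem{Fr} E. Freitag, \emph{Siegelsche Modulfunktionen}, Springer, 1983.
\bibitem{Ga} P. Garrett, \emph{Pullbacks of Eisenstein series; applications}, in Automorphic Forms of Several Variables, Birkh\"auser, 1984.
\bibitem{Iw} H. Iwaniec, \emph{Topics in Classical Automorphic Forms}, American Mathematical Society, 1997.
\bibitem{Kl} B. Klartag, \emph{Poisson approximation of random lattices}, arXiv:2605.10479.
\bibitem{LO} F. Lin and F. Oggier, \emph{A classification of unimodular lattice wiretap codes in small dimensions}, arXiv:1201.3688.
\bibitem{MW} A. Maloney and E. Witten, \emph{Averaging over Narain moduli space}, J. High Energy Phys. 10 (2020), 187.
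\bibitem{OSB} F. Oggier, P. Sol\'e and J.-C. Belfiore, \emph{Lattice codes for the wiretap Gaussian channel: construction and analysis}, arXiv:1103.4086.
\bibitem{So} A. S\"odergren, \emph{On the Poisson distribution of lengths of lattice vectors in a random lattice}, arXiv:1001.3623.
\bibitem{SS} A. Str\"ombergsson and A. S\"odergren, \emph{On the generalized circle problem for a random lattice in large dimension}, Adv. Math. 345 (2019).
\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\end{thebibliography}
\end{document}
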